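# The max-out min-in problem: A tight exponent for approximate variable selection under SETH

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C27, 90C20, 68Q17, 68Q25, 68W25

**Keywords:** Combinatorial optimization; Quadratic programming; Computational complexity; Approximation schemes; Variable selection

## Abstract

Consider a data matrix with $n$ observations, and weight each pair of variables by its squared Pearson correlation. The max-out min-in problem (MOMIP) of Cerdeira, Martins and Raydan selects a set $S$ of variables that maximizes the weight between $S$ and its complement minus the weight inside $S$. The problem is known to be NP-hard for arbitrary weights. In this paper we (i) prove that it is NP-hard for squared correlations, for every fixed $n\ge3$; (ii) give a randomized $(1-\varepsilon)$-approximation algorithm whose running time is $(Cn/\varepsilon)^{(n+1)(n-2)/4}$ times a fixed polynomial in the input length, where $C$ is an absolute constant; and (iii) prove that, under the randomized Strong Exponential Time Hypothesis (SETH), this exponent of $1/\varepsilon$ cannot be lowered for any $n\ge3$, whatever the degree of the polynomial.

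## 1. Introduction

Criteria for variable selection usually require the number of retained variables to be chosen beforehand (see, e.g., Cadima et al., 2004). Cerdeira et al. (2023) proposed one that does not. They introduced the *max-out min-in problem* (MOMIP) on weighted graphs, and applied it to the graph whose vertices are the $p$ variables of a data set and whose weights are the squared correlations. They proved that MOMIP is NP-hard, and reported the optimality gaps left by a general-purpose solver.

Their hardness result concerns arbitrary weights. Up to scaling, any weights are the squared correlations of some data set with $p+1$ observations. With few observations, however, the weights are heavily constrained. It is then natural to ask whether the problem stays hard, and how much time is needed to guarantee an optimality gap $\varepsilon$.

We answer both questions, the second under the Strong Exponential Time Hypothesis (SETH). With two observations all the weights equal 1, and with three the problem is already NP-hard. With $n\ge3$ observations, the best possible exponent of $1/\varepsilon$ in a randomized fully polynomial approximation scheme is

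$$\kappa=\frac{(n+1)(n-2)}{4}.$$

For $n=3,4,5$ this gives $1$, $5/2$ and $9/2$. The algorithm is unconditional, and only its optimality depends on SETH.

The closest earlier work concerns binary quadratic optimization of low rank, and Subset Sum. Maximizing a positive semidefinite form of fixed rank over 0/1 vectors is polynomial (Allemand et al., 2001), and further tractable cases were found by Çela et al. (2006). In variable selection the form has the opposite sign, and the problem amounts to finding a subset sum close to a target in dimension $2\kappa$. For fixed $n$, direct rounding and dynamic programming in the manner of Ibarra and Kim (1975) give the exponent $2\kappa$. We halve it by comparing partial solutions from a displaced point. This device is modelled on the approximation of convex bodies by Bronshteyn and Ivanov (1975); see Arya et al. (2017) for algorithmic developments of that theory.

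On the side of lower bounds, Abboud et al. (2022) showed that, under SETH, the dependence on the target in the dynamic program for Subset Sum is essentially optimal. Jansen and Rohwedder (2023) extended this to several equations. These reductions choose the summands freely. In MOMIP each summand is a projector of rank one, with only $n-2$ degrees of freedom in a space of dimension about $n^2/2$, and the target is determined by the summands. Spielman and Zhang (2022) proved that balancing sums of rank-one matrices is NP-hard, but in growing dimension. Our main construction shows that, in fixed dimension, a single projector can carry any prescribed sparse pattern of digits, with all the unwanted terms confined to a small fraction of the digit positions.

Section 2 restates the problem in least-squares form. Section 3 shows how to prescribe the target and proves NP-hardness. Section 4 presents the algorithm, and Section 5 the matching lower bound. Section 6 contains final remarks.

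## 2. Problem formulation

Let $X$ be a rational $n\times p$ matrix with $n\ge3$ and no constant column, and let $|X|$ be its binary encoding length. Put $V=\{1,\dots,p\}$, and let $w_{ij}$ be the squared Pearson correlation between distinct columns $i$ and $j$. MOMIP asks for the maximum $\phi^*$, over $S\subseteq V$, of

$$\phi(S)=\sum_{i\in S,\ j\notin S}w_{ij}-\sum_{i,j\in S,\ i<j}w_{ij}.$$

For $0<\varepsilon<1$, we call $S$ *$\varepsilon$-optimal* if $\phi(S)\ge(1-\varepsilon)\phi^*$.

### A least-squares formulation

The centered columns lie in the space $H$ of vectors with zero sum, which has dimension $d=n-1$. Let $P_j$ be the orthogonal projector onto the line spanned by the $j$th centered column. With the Frobenius inner product, $w_{ij}=\langle P_i,P_j\rangle$ and $\|P_j\|=1$. We write $P(S)=\sum_{j\in S}P_j$, and use the same notation for other indexed families. Then

$$\phi(S)=\langle P(S),P(V)-P(S)\rangle-\tfrac12\big(\|P(S)\|^2-|S|\big).$$

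Completing the square gives

$$\phi(S)=\tfrac16\|P(V)\|^2+\tfrac12|S|-\tfrac32\big\|P(S)-\tfrac13P(V)\big\|^2. \tag{1}$$

Let $\mathcal T$ be the space of symmetric operators on $H$ with trace zero. Its dimension is

$$r=\frac{d(d+1)}2-1=2\kappa.$$

The operators $Q_j=P_j-\mathrm{Id}/d$ belong to $\mathcal T$, have norm at most 1, and satisfy

$$\big\|P(S)-\tfrac13P(V)\big\|^2=\big\|Q(S)-\tfrac13Q(V)\big\|^2+\tfrac1d\big(|S|-\tfrac p3\big)^2. \tag{2}$$

If each variable is selected independently with probability $1/3$, the expected value of $\phi$ is one third of the total weight. Together with (1), this yields

$$\tfrac16\|P(V)\|^2-\tfrac p6\ \le\ \phi^*\ \le\ \tfrac16\|P(V)\|^2+\tfrac p2. \tag{3}$$

A set whose value is at least the left-hand side is found in polynomial time by conditional expectations. Since $P(V)$ has trace $p$, we have $\|P(V)\|^2\ge p^2/d$. Hence

$$\phi^*\ge \frac{p^2}{12d}\qquad\text{if } p\ge2d. \tag{4}$$

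Conversely, any $p$ unit vectors of $\mathbb R^d$ define a real data matrix through a fixed isometry from $\mathbb R^d$ to $H$. For fixed $n$, rounding its entries to $b$ binary places changes each $\phi(S)$ by $O(p^22^{-b})$. We therefore describe hard instances by unit vectors, and round them at the end.

## 3. Computational complexity

Fix $n\ge3$ and put $h=n-2$. Identify $H$ with $\mathbb R\times\mathbb R^h$, with orthonormal basis $e_0,e_1,\dots,e_h$. Every element of $\mathcal T$ has the form

$$[y,Y]=\begin{pmatrix}-\operatorname{tr}Y&y^\top\\ y&Y\end{pmatrix},$$

where $y\in\mathbb R^h$ and $Y$ is symmetric. The entries of $y$ and of the upper triangle of $Y$ are its $r$ *coordinates*.

A vector $v\in\mathbb R^h$ with $\|v\|<1$ represents the variable with unit vector $(\sqrt{1-v^\top v},\,v)$. The projector of this variable is $e_0e_0^\top+\Delta(v)$, where

$$\Delta(v)=\big[\,v\sqrt{1-v^\top v},\ vv^\top\big],\qquad \|\Delta(v)\|=\sqrt2\,\|v\|.$$

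### Prescribing the target

In (1) the target is always one third of the total. To move it we add $6h$ variables, called *anchors*, whose membership in an optimal set is forced.

Take $\rho>0$, a vector $b\in\mathbb R^h$ and a symmetric $h\times h$ matrix $W$, and put $f_j=(\mathrm{Id}+W)e_j$. For each $j=1,\dots,h$ there are six anchors $v=\rho\xi$, where $\xi$ runs through

$$7f_j,\quad(\sqrt{14}+b_j)e_j,\qquad 3f_j,\quad5f_j,\quad6f_j,\quad2\sqrt{14}\,e_j.$$

Let $A$ be the set of anchors, and let $A^*$ consist of the first two for each $j$. Put $c_\xi=2/3$ on $A^*$ and $c_\xi=-1/3$ on $A\setminus A^*$. The equation

$$\Delta(A^*)-\tfrac13\Delta(A)=[y,Y] \tag{5}$$

is equivalent to

$$\Big(\sum_\xi c_\xi\,\xi\sqrt{1-\rho^2\|\xi\|^2},\ \sum_\xi c_\xi\,\xi\xi^\top\Big)=\big(y/\rho,\ Y/\rho^2\big).$$

At $(\rho,b,W)=0$ the left-hand side vanishes, and its derivative in $(b,W)$ is the invertible map

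$$(b,W)\longmapsto\Big(\tfrac23b,\ \tfrac{56}3W+\tfrac{4\sqrt{14}}3\operatorname{diag}(b)\Big).$$

By the implicit function theorem, there is a solution $(b,W)$ in any prescribed neighborhood of zero, provided that $\rho$ and the right-hand side are small enough. The usual contraction iteration computes it in time polynomial in the required number of bits.

The only subset of $\{7,\sqrt{14},3,5,6,2\sqrt{14}\}$ with sum $7+\sqrt{14}$ is $\{7,\sqrt{14}\}$. Applying continuity to the first component of $\Delta/\rho$, we obtain a constant $c_0>0$ such that, for all small $(\rho,b,W)$,

$$\|\Delta(A')-\Delta(A^*)\|\ge c_0\rho\qquad\text{for all }A'\subseteq A,\ A'\ne A^*.$$

We fix first $\rho$ and then a rational $\gamma\in(0,1/8]$, both small enough. For every $[y,Y]$ of norm at most $\gamma$ we then have anchors that satisfy (5) and

$$\sum_{v\in A}\|\Delta(v)\|\le\tfrac18,\qquad \|\Delta(A')-\Delta(A^*)\|\ge3\gamma\quad\text{for }A'\ne A^*. \tag{6}$$

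**Lemma 1.** *Let $v_1,\dots,v_m\in\mathbb R^h$ and $T\in\mathcal T$ have rational coordinates and satisfy $\|T\|+\sum_i\|\Delta(v_i)\|\le\gamma$. There is an instance with $n$ observations and $p=3m+6h$ variables for which*

$$\phi^*=\phi_0-\frac32\min_{U\subseteq\{1,\dots,m\}}\Big\|\sum_{i\in U}\Delta(v_i)-T\Big\|^2,\qquad \phi_0=\frac{\|P(V)\|^2+p}{6}.$$

*The instance and $\phi_0$ can be approximated in time polynomial in the input length and the required number of bits.*

**Proof.** Take the variables $v_1,\dots,v_m$, then $2m$ copies of the variable $v=0$, and the anchors for $[y,Y]=\frac13\sum_i\Delta(v_i)-T$.

For a set $S$ of variables, let $U$ index the $v_i$ that it contains, and let $\nu=|S|-p/3$, which is an integer. By (5),

$$R(S):=\Delta(S)-\tfrac13\Delta(V)=\big(\Delta(U)-T\big)+\big(\Delta(S\cap A)-\Delta(A^*)\big).$$

In particular $\|R(S)\|\le1/4$. Formula (1) becomes

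$$\phi(S)=\phi_0+\tfrac\nu2-\tfrac32\|\nu e_0e_0^\top+R(S)\|^2.$$

If $\nu=0$, this is at least $\phi_0-3/32$. If $\nu\ne0$, it is at most

$$\phi_0+\tfrac12|\nu|-\tfrac32\big(|\nu|-\tfrac14\big)^2\le\phi_0-\tfrac{11}{32}.$$

Thus the optimal sets are those that minimize $\|R(S)\|$ subject to $\nu=0$.

Every $U$ extends to a set with $\nu=0$, by adding $A^*$ and $m-|U|$ copies of $v=0$. For this set $R(S)=\Delta(U)-T$, which has norm at most $\gamma$. If instead $S\cap A\neq A^*$, then (6) gives $\|R(S)\|\ge2\gamma$. The formula follows. □

**Proposition 1.** *For every fixed $n\ge3$, MOMIP with squared-correlation weights is NP-hard on data matrices with $n$ observations.*

**Proof.** Consider an instance of Subset Sum (Garey and Johnson, 1979) with positive integers $a_1,\dots,a_m$ and positive target $a_0$. Put $Z=\sum_{i=0}^m a_i$ and $\tau=\gamma/(2Z^2)$. Lemma 1 applies to $v_i=\tau a_ie_1$ and $T=[\tau a_0e_1,0]$.

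Since $\|\Delta(v)-[v,0]\|\le2\|v\|^2$, the matrix $\Delta(U)-T$ is within $2\tau^2Z^2\le\tau/8$ of

$$\Big[\tau\Big(\sum_{i\in U}a_i-a_0\Big)e_1,\ 0\Big].$$

Its norm is therefore at most $\tau/8$ if $U$ solves the instance, and at least $\tau$ otherwise. The resulting gap in $\phi^*-\phi_0$ exceeds $\tau^2$. It survives rounding the data to $O(\log(mZ))$ bits. □

## 4. An approximation scheme

In this section $n$ is part of the input. If $p<2d$ or $2^p\le1/\varepsilon$, we examine all subsets. There are at most $(16/\varepsilon)^\kappa$ of them, because $\kappa\ge d/2\ge1$. If $p\ge8d/\varepsilon$, the set obtained by conditional expectations is $\varepsilon$-optimal, by (3) and (4). We may thus assume that

$$2d\le p<8d/\varepsilon,\qquad\log_2(1/\varepsilon)<p.$$

Define $s>0$ by $rs^2=\varepsilon p/(216d)$, and note that $rs^2<1/27$. Let $\Lambda$ be the grid in $\mathcal T$ generated by an orthogonal basis of rational $n\times n$ matrices with norms between $s/2$ and $s$. Put $z=Q(V)/3$. The algorithm is as follows.

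1. Number the variables in uniformly random order.
2. Independently for each $i$, round $Q_i$ to a point $\widetilde Q_i\in\Lambda$. Each coefficient in the grid basis is rounded up or down at random, so that $\mathbb E\widetilde Q_i=Q_i$.
3. For $0\le i\le p$, let $\Lambda_i$ be the set of grid points within $8\sqrt p$ of $(i/p)z$. Put $F_0(0,g)=\emptyset$ for every $g\in\Lambda_0$.
4. For $i=1,\dots,p$, for $0\le j\le i$ and for $g\in\Lambda_i$, consider those of the sets
$$F_{i-1}(j,g),\qquad F_{i-1}(j-1,g-\widetilde Q_i)\cup\{i\}$$
that are defined. If there is one, let $F_i(j,g)$ be the set $S$ among them that minimizes $\|g-Q(S)\|$, preferring the first in case of a tie.
5. Return the best of the sets $F_p(j,g)$, or $\emptyset$ if none is defined.

Step 4 measures distances with the exact matrices $Q_i$. The grid point $g$ serves as a reference point and need not be close to $Q(S)$. This is what permits a mesh proportional to $\sqrt\varepsilon$.

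**Proposition 2.** *With probability at least $2/3$, the algorithm returns an $\varepsilon$-optimal set. Its running time is $(Cn/\varepsilon)^\kappa|X|^{O(1)}$, where $C$ and the implied constant are absolute.*

**Proof.** *Running time.* The cells centered at the points of $\Lambda_i$ have volume at least $(s/2)^r$ and lie in a ball of radius $9\sqrt p$. The unit ball of $\mathcal T$ has volume at most $(2\pi e/r)^{r/2}$. Hence

$$|\Lambda_i|\le\Big(\frac{648\pi e\,p}{rs^2}\Big)^{r/2}\le(Cn/\varepsilon)^\kappa.$$

Each table entry requires polynomially many operations on rationals of polynomial length. This gives the stated time.

*A path through the table.* Fix an optimal set $S^*$ before the random choices are made, and put $f=z-Q(S^*)$. By (1)–(3), $\frac32\|f\|^2\le\frac23p$, so $\|f\|\le\sqrt p$.

Let $S_i^*=S^*\cap\{1,\dots,i\}$, and let $g_0$ be a grid point nearest to $f/2$. Define $g_i$ and $o_i$ by

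$$g_i=g_0+\widetilde Q(S_i^*)=Q(S_i^*)+\tfrac12f+o_i.$$

Given the order, $(o_i)$ is a martingale. Its initial value and each of its increments have mean square at most $rs^2/4$. Therefore

$$\mathbb E\|o_p\|^2\le prs^2/2. \tag{7}$$

Put $S_0=\emptyset$ and $S_i'=S_{i-1}\cup(S^*\cap\{i\})$. If $g_l\in\Lambda_l$ for all $l\le i$, let $S_i=F_i(|S_i^*|,g_i)$. In that case $S_i'$ is, by induction, one of the candidates in step 4, so the entry is defined. Otherwise let $S_i=S_i'$. In both cases $|S_i|=|S_i^*|$ and

$$\|g_i-Q(S_i)\|\le\|g_i-Q(S_i')\|. \tag{8}$$

*The expected loss.* Put $y_i=Q(S_i)-Q(S_i^*)$ and

$$Z_i=\|y_i\|^2-\langle f+2o_i,\,y_i\rangle.$$

Inequality (8) says that $Z_i\le Z_{i-1}-2\langle o_i-o_{i-1},y_{i-1}\rangle$. The matrix $y_{i-1}$ depends only on the order and on $\widetilde Q_1,\dots,\widetilde Q_{i-1}$. Hence the last term has mean zero, and $\mathbb EZ_p\le Z_0=0$.

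Since $|S_p|=|S^*|$, formulas (1) and (2) give

$$\tfrac23\big(\phi^*-\phi(S_p)\big)=\|y_p\|^2-2\langle f,y_p\rangle=2Z_p+4\langle o_p,y_p\rangle-\|y_p\|^2\le2Z_p+4\|o_p\|^2.$$

By (7) and (4), the expectation of $\phi^*-\phi(S_p)$ is at most $3prs^2\le\varepsilon\phi^*/6$. This random variable is non-negative, so $S_p$ fails to be $\varepsilon$-optimal with probability at most $1/6$.

*Staying in the table.* With $Y_i=Q(S_i^*)-(i/p)Q(S^*)$, we have

$$g_i-\tfrac ipz=Y_i+\big(\tfrac12-\tfrac ip\big)f+o_i.$$

By Doob's maximal inequality and (7), some $\|o_i\|$ exceeds $\sqrt p$ with probability at most $1/54$.

The $Y_i$ are the centered partial sums of a sample drawn without replacement. Thus $\mathbb E\|Y_i\|^2\le i$, and $Y_i/(p-i)$ is a martingale for $i<p$. Its mean square at $i=\lfloor p/2\rfloor$ is at most $2/p$. By the same inequality, $\|Y_i\|>6\sqrt p$ for some $i\le p/2$ with probability at most $1/18$. Reversing the order gives the same bound for $i\ge p/2$.

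Outside these events every $g_i$ belongs to $\Lambda_i$, and $S_p$ is examined in step 5. The total failure probability is at most $1/6+1/54+1/9<1/3$. □

## 5. A matching lower bound

We use the randomized form of SETH (Impagliazzo and Paturi, 2001). It states that for every $\delta>0$ there is a $k$ such that no bounded-error randomized algorithm decides $k$-SAT on $N$ Boolean variables in time $O(2^{(1-\delta)N})$.

Fix $n\ge3$ and integers $D\ge2$ and $k\ge3$. We shall store a truth assignment in the digits of all $r$ coordinates of a subset sum, wasting only a fraction $O(1/D)$ of the digits.

### Hiding a matrix in one variable

A general element of $\mathcal T$ is not of the form $\Delta(v)$. It can, however, be made the constant term of $\Delta(v)$ with respect to an auxiliary parameter $t$.

**Lemma 2.** *There are a vector $\xi$ of $h$ polynomials in $\eta,t,t^{-1},y,Y$, and finitely many $\mathcal T$-valued polynomials $G_a(\eta,y,Y)$ indexed by nonzero integers $a$, all with rational coefficients, such that $\|\xi\|=O(t^{-h})$ and*

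$$\Delta(\eta\xi)=\eta^2[y,Y]+\sum_{a\ne0}t^aG_a(\eta,y,Y)+O\big((\eta t^{-h})^{D+4}\big). \tag{9}$$

*The estimates are uniform for $\|[y,Y]\|\le1$, $0<t\le1$ and sufficiently small $\eta t^{-h}>0$.*

**Proof.** We first work with formal power series in $\eta$, and write $\operatorname{CT}$ for the coefficient of $t^0$. For a vector $b$ that does not involve $t$, put

$$W=\tfrac12(Y-bb^\top),\qquad \xi=b+\sum_{j=1}^h\big(t^je_j+t^{-j}We_j\big).$$

Then

$$\operatorname{CT}(\xi\xi^\top)=bb^\top+2W=Y,\qquad \operatorname{CT}\Big(\xi\sqrt{1-\eta^2\xi^\top\xi}\Big)=b+\eta^2\Psi(\eta,b,Y).$$

Here $\Psi$ is a power series in $\eta$ whose coefficients are rational polynomials in $b$ and $Y$.

The equation $b=\eta y-\eta^2\Psi(\eta,b,Y)$ has a formal solution, since each iteration determines two more coefficients. Let $b$ be that solution, truncated modulo $\eta^{D+4}$. Then $\xi$ is a polynomial, and

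$$\operatorname{CT}\Delta(\eta\xi)\equiv\eta^2[y,Y]\pmod{\eta^{D+4}}.$$

For $a\neq0$, let $G_a$ be the coefficient of $t^a$ in the Taylor polynomial of $\Delta(\eta\xi)$ of degree $D+3$ in $\eta$.

For complex $|\eta|\le1$, both $b$ and $W$ are bounded, so $\|\xi\|=O(t^{-h})$. Thus $\Delta(\eta\xi)$ is analytic and uniformly bounded on a disc $|\eta|\le ct^h$, for a constant $c>0$. Cauchy's estimate gives the remainder in (9). □

### Digit positions

Let $E\ge1$ be an integer that bounds all the $|a|$ in (9) and the total degrees of the $G_a$. Put $\omega=2E+k+3$. Let $\mathcal J$ be the set of integer tuples $(a,\alpha_0,\dots,\alpha_{k+2})$ with

$$1\le|a|\le E,\qquad\alpha_i\ge0,\qquad\sum_i\alpha_i\le E.$$

Assign to these tuples distinct primes larger than $10\omega(D+4)|\mathcal J|$, and let $q$ be the product of the primes. Finally, fix any integer

$$L\ge\big(E+(D+4)h\big)q.$$

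In particular $L\ge10\omega|\mathcal J|$.

An integer in $[-3L,(D+1)L]$ is *marked* if one of the primes divides it. The number of marked integers is at most $L/(10\omega)+|\mathcal J|\le L/(5\omega)$.

An integer in $[1,DL]$ is *free* if its distance from every marked integer exceeds $\omega$. All but at most $3L/5$ of the integers in $[1,DL]$ are free. Since $0$ is marked, every free integer exceeds $\omega$. Let $\ell_0$ be the largest free integer. At least $(D-1)L$ free integers are at most $\ell_0-\omega$, and we choose exactly that many as *data positions*.

A *slot* is a pair consisting of a coordinate of $\mathcal T$ and a position. The data positions give

$$M=r(D-1)L$$

*data slots*. We also use two slots at position $\ell_0$, in different coordinates, called the *label slot* and the *square slot*. This is possible because $r\ge2$.

Consider now a $k$-CNF formula on $N$ Boolean variables. We may assume that $M$ divides $N$ and that $N$ is large. From here on, implied constants may depend on everything fixed above, but not on the formula. Put

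$$\mu=\binom{M-1}{k-1},\qquad B=B_0\,2^{N/M},$$

where the constant $B_0>k+\mu$ is a multiple of all the denominators in the $G_a$. To *write* an integer $z$ in a slot with position $\ell$ means to add $zB^{-\ell}$ to the coordinate of that slot.

The unwanted terms will belong to the set

$$\mathcal N=\Big\{\sum_{g\text{ marked}}c_gB^{-g-1}\ :\ c_g\in\mathbb Z,\ |c_g|\le B^\omega\Big\}.$$

Its size is at most $(2B^\omega+1)^{L/(5\omega)}\le B^L$. Separating the terms with $g<\ell-\omega$ from those with $g>\ell+\omega$, we see that

$$\operatorname{dist}(B^\ell x,\ B^\omega\mathbb Z)\le2B^{-2}\qquad\text{for all }x\in\mathcal N\text{ and all free }\ell. \tag{10}$$

### Encoding the formula

The digit patterns follow the scheme of Abboud et al. (2022). In place of their average-free sets we use directly the sum of squares that underlies the construction of Behrend (1946).

Split the Boolean variables into $M$ equal blocks, one for each data slot. Identify the assignments to a block with the integers in $[0,2^{N/M})$. We create $K=M+\binom Mk$ groups of *items*. Each item has a *pattern* in $\mathcal T$, obtained by writing integers in slots.

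- For each block $i$ there is a group with one item for each assignment $z$ to that block. The item writes $-\mu z$ in data slot $i$ and $-\mu z^2$ in the square slot.
- For each set $I$ of $k$ blocks there is a group with one item for each assignment $(z_i)_{i\in I}$ that satisfies all the clauses contained in those blocks. The item writes $z_i$ in data slot $i$, for each $i\in I$, and $\sum_{i\in I}z_i^2$ in the square slot.

Number the groups $0,\dots,K-1$. Every item of group $j$ also writes the label $(K+1)^K+(K+1)^j$ in the label slot. Let $T_0$ be the pattern that has the sum of the $K$ labels in the label slot, and nothing else.

There are $m=O(B^k)$ items. Each writes at most $k+2$ integers of absolute value at most $B^2$, so its pattern has norm at most 1.

We next turn the items into variables. Consider one group, and let $\ell_1,\dots,\ell_{k+2}$ be the positions of its slots, adding slots with value zero if necessary. Apply Lemma 2 to the pattern of each of its items, with

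$$\eta=B^{-L},\qquad t=B^{-\beta},$$

and let $v=\eta\xi$. The integer $\beta$ depends only on the group, and is chosen as follows.

If the item writes $z_1,\dots,z_{k+2}$, then each coordinate of $\eta^{-2}\sum_at^aG_a$ expands as a sum, over the tuples of $\mathcal J$, of terms

$$c\,z_1^{\alpha_1}\cdots z_{k+2}^{\alpha_{k+2}}\,B^{-g},\qquad g=a\beta+(\alpha_0-2)L+\sum_{i=1}^{k+2}\alpha_i\ell_i. \tag{11}$$

Here $c=O(1)$ and $B_0c$ is an integer. The prime assigned to a tuple does not divide its entry $a$. By the Chinese remainder theorem, there is a $\beta$ with $0\le\beta<q$ for which every exponent $g$ in (11) is divisible by the prime of its tuple. We take this $\beta$.

Every such $g$ is at least $-Eq-2L\ge-3L$, so it is either marked or greater than $(D+1)L$. Also $hq\le L/(D+4)$. Hence $\|v\|=O(B^{-L/2})$, and the remainder in (9), divided by $\eta^2$, is $O(B^{-(D+1)L})$. In particular,

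$$\sum_{\text{items}}\|\Delta(v)\|=O(B^{k-L/2})=o(1). \tag{12}$$

Now sum (9) over any set $U$ of items. The terms (11) with a given marked $g$ add up to $B^{-g-1}$ times an integer of absolute value $O(B^{2E+k+1})$, which is at most $B^\omega$. The remaining terms and the remainders add up to $O(B^{2E+k-(D+1)L})$. Writing $\pi(U)$ for the sum of the patterns, we obtain

$$\eta^{-2}\Delta(U)=\pi(U)+\Gamma_U+O(B^{-DL-1}),\qquad\Gamma_U\in\mathcal N^r. \tag{13}$$

Here $\mathcal N^r$ denotes the elements of $\mathcal T$ whose coordinates all belong to $\mathcal N$. Put $\theta=B^{-(D+2)L}$, and let $T_\Gamma=\eta^2(T_0+\Gamma)$ for $\Gamma\in\mathcal N^r$.

**Lemma 3.** *If the formula is satisfiable, there are a set $U$ of items and a $\Gamma\in\mathcal N^r$ with $\|\Delta(U)-T_\Gamma\|=O(\theta/B)$. Otherwise $\|\Delta(U)-T_\Gamma\|>\theta/4$ for all $U$ and all $\Gamma\in\mathcal N^r$.*

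**Proof.** Given a satisfying assignment, take from each group the item that agrees with it. Each block lies in $\mu$ of the sets $I$, so $\pi(U)=T_0$. The first claim follows from (13) with $\Gamma=\Gamma_U$.

Conversely, suppose that $\|\Delta(U)-T_\Gamma\|\le\theta/4$. Fix a coordinate. Let $c_\ell$ be the total written by $U$ in that coordinate at position $\ell$, minus the integer written there by $T_0$. By (13), there are $x,x'\in\mathcal N$ with

$$\Big|\sum_\ell c_\ell B^{-\ell}+x-x'\Big|\le\tfrac12B^{-DL}.$$

Let $\ell$ be free, and suppose that $c_{\ell'}=0$ for all $\ell'>\ell$. Multiplying by $B^\ell$ and using (10), we find that the integer $\sum_{\ell'\le\ell}c_{\ell'}B^{\ell-\ell'}$ is at distance less than 1 from a multiple of $B^\omega$. Therefore

$$\sum_{\ell'\le\ell}c_{\ell'}B^{\ell-\ell'}\equiv0\pmod{B^\omega}. \tag{14}$$

Take first $\ell=\ell_0$. All data positions are at most $\ell_0-\omega$, so $B^\omega$ divides $c_{\ell_0}$. Since $c_{\ell_0}=O(B^{k+2})$, it is zero. Thus $U$ agrees with $T_0$ in the label slot and in the square slot.

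The sum of the $K$ labels is less than $(K+1)^{K+1}$, and each label exceeds $(K+1)^K$. Hence $|U|\le K$. Uniqueness of the expansion in base $K+1$ now shows that $U$ contains exactly one item of each group.

It follows that $|c_\ell|<\mu2^{N/M}<B$ at every data position. If some $c_\ell$ were nonzero, (14) applied to the largest such $\ell$ would make it divisible by $B$. So all of them vanish, in every coordinate.

Let $z_i$ be the assignment chosen in the group of block $i$, and let $z_{I,i}$ be the assignment given to that block in the group of $I$. The data slots and the square slot say that

$$\sum_{I\ni i}z_{I,i}=\mu z_i\quad\text{for all }i,\qquad \sum_i\sum_{I\ni i}z_{I,i}^2=\mu\sum_iz_i^2.$$

Consequently $\sum_i\sum_{I\ni i}(z_{I,i}-z_i)^2=0$, and the chosen items agree. Every clause is contained in the blocks of some $I$, so the common assignment satisfies the formula. □

**Proposition 3.** *Assume randomized SETH. For no $n\ge3$ and $\sigma>0$ is there an algorithm that, given $\varepsilon$ and a data matrix $X$ with $n$ observations, finds an $\varepsilon$-optimal set with probability at least $2/3$ in time $(1/\varepsilon)^{\kappa-\sigma}|X|^{O(1)}$. The implied constant is allowed to depend on $n$ and $\sigma$.*

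**Proof.** Suppose that such an algorithm exists, where we may assume $\sigma<\kappa$. Fix an integer $D\ge(2r+1)/\sigma$. Given any $k\ge3$ and a $k$-CNF formula, carry out the construction above.

For every $\Gamma\in\mathcal N^r$ with $\|T_\Gamma\|\le\gamma/2$, apply Lemma 1 to the items and the target $T_\Gamma$. Its hypothesis holds by (12). By (12) again, the target that Lemma 3 provides for a satisfiable formula is among those considered. Round each instance to $O(N)$ bits, so that all values change by $o(\theta^2)$, and compute its $\phi_0$ to the same accuracy.

If the formula is satisfiable, some instance has $\phi^*\ge\phi_0-o(\theta^2)$. If it is not, every instance has $\phi^*\le\phi_0-(3/32-o(1))\theta^2$.

Run the algorithm on each instance with $\varepsilon=\theta^2/(100p^2)$, and accept if some returned set has value at least $\phi_0-\theta^2/20$. Since $\phi^*\le p^2$, a satisfiable formula is accepted with probability at least $2/3$. An unsatisfiable formula is never accepted.

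There are at most $B^{rL}$ instances, each with $p=O(B^k)$. For large $N$, constructing one and running the algorithm on it takes time at most $\theta^{-2(\kappa-\sigma)}B^{ck}$, where $c$ depends only on $n$ and on the algorithm. Choose $L$ so that also $L\ge ck$. Since $2\kappa=r$, the total time is at most $B$ to the power

$$rL+(r-2\sigma)(D+2)L+L\ \le\ M+(4r+1-2\sigma D)L\ \le\ M-L.$$

Finally,

$$B^{M-L}=O\big(2^{(1-\delta)N}\big),\qquad \delta=\frac LM=\frac1{r(D-1)}.$$

This $\delta$ does not depend on $k$, which contradicts SETH. □

## 6. Conclusions and perspectives

Variable selection by MOMIP is NP-hard as soon as there are three observations. For each fixed $n\ge3$ it has a randomized fully polynomial approximation scheme, and under randomized SETH the best exponent of $1/\varepsilon$ is exactly $(n+1)(n-2)/4$. The exponent is quadratic in $n$, although a standardized variable has only $n-2$ degrees of freedom. Our reduction is deterministic, so the deterministic form of SETH gives the same lower bound for deterministic algorithms.

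The lower bound is a worst-case statement about high accuracy. Its instances consist of strongly correlated variables, and $\varepsilon$ is much smaller than $1/p$. Some restriction of this kind is unavoidable, since (3) and (4) make a relative error of $8(n-1)/p$ attainable in polynomial time. It remains to determine the best running time between these two regimes, when $1/\varepsilon$ is a fixed power of $p$.
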